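# Bounded Flow Decoders: Sufficiency and Collapse in Conditional Flow Matching without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional flow decoder rewards its encoder only for information that the decoder can use. With Bayes-optimal decoders, the encoders of least Flow Matching risk are the posterior-sufficient ones. This work determines what remains of that equivalence for polynomial-size decoders, which may be far from Bayes-optimal. The first result is an exact criterion that applies to every bounded data distribution. One additive branch can lower the risk of all efficient decoders by a feature's usable information if and only if classifying that feature from the noisy target stops improving at polynomial size. Under this condition, optimality and computational sufficiency coincide, with no assumption on the quality of denoising or generation. The second result shows that the equivalence can otherwise fail completely. Any one-way function yields a lossless, efficiently decodable code of rate $1-o(1)$ after which the constant encoder is optimal. For every data law and every linear corruption with Gaussian noise, a context-free decoder matches any efficient conditional decoder up to negligible error, using one call to it. This happens even when the context is an efficient function of the target and the posterior is easy to sample. Among samplable problems, an insufficient encoder can be optimal if and only if one-way functions exist.

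## 1 Introduction

An encoder trained through a generator has no reason to keep what the generator cannot exploit. A caption may say a great deal about an image, yet it affects a denoising loss only if some feasible computation turns it into a better prediction. Whether generative training learns a sufficient representation is therefore partly a question about computation.

Let $X$ be a target, $C$ a context, and $Z=E(C)$ a representation. Cao [1] splits the clean-prediction risk of Conditional Flow Matching into path, representation and model terms, and proves

$$\Delta_{\rm rep}(E)=0\iff P(X\mid Z)=P(X\mid C).\tag{1}$$

The representation term compares two Bayes denoisers, so (1) identifies the optimal encoders when the decoder can realize them. The finite-capacity case is left open in [1]. Larger networks need not close it, since Bayes denoisers are believed to be intractable even for simple distributions [2].

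This work treats decoders and downstream users as polynomial-size circuits. For a feature $V$ of the context, let $\mathcal I$ be its usable information: the amount by which seeing the target improves efficient prediction of $V$ beyond seeing $Z$. Write $\mathcal R$ for the likelihood-weighted Flow Matching risk. The analysis proves, to every inverse-polynomial accuracy,

$$\begin{gathered}\text{one efficient branch } g \text{ gives }\mathcal R(D)-\mathcal R(D+g)=\mathcal I\text{ for all efficient }D\\ \iff\ \text{noisy classifiers of }V\text{ saturate at polynomial size}.\end{gathered}\tag{2}$$

Thus a condition on one classification problem replaces realizability of a high-dimensional denoiser. Even the classifier need not approach the Bayes rule.

Some condition is needed. If one-way functions exist, any data can be recoded without loss so that

$$\mathcal R_{\varnothing}(s+r)\le \mathcal R_{C}(s)+\text{negligible}\qquad\text{for every polynomial size }s.\tag{3}$$

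Here $\mathcal R_C$ and $\mathcal R_\varnothing$ are the best risks at a given size with and without the context, and the overhead $r$ does not depend on $s$. Hardness of denoising alone does not give (3). If the context merely speeds up a hard search, a decoder of fixed size still rewards the encoder for keeping it. The proof has to exclude such speedups at every noise level, including levels where the complexity of denoising is unknown.

The contributions are:

- **Exact criterion.** Two explicit conversions between classifiers and decoder branches give (2), a computational form of the I-MMSE identity.
- **Sufficiency without realizability.** For saturating features, the zero-set equivalence (1) holds for efficient models and bounds downstream regret.
- **Collapse.** One code gives (3) for all data laws and all linear corruptions. It also removes the benefit of joint attention for hidden modalities.
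- **Necessary assumption.** For samplable problems, failure of the equivalence is equivalent to the existence of one-way functions.

## 2 Related Work

**Flow Matching and sufficiency.** The closest work is [1], which builds on Flow Matching [3]. Zero-Flow Encoders [4] and generative sufficient dimension reduction [5] also characterize sufficiency through population fields. The I-MMSE identity [6] converts Bayes denoising risk into information and underlies information-theoretic accounts of diffusion [7]. Aharoni and Pfister [8] derive conservation laws for exact posteriors and observe gaps for finite-capacity denoisers. Theorem 3.4 states when an identity of this type holds among efficient models.

**Usable information.** The probe quantities below are versions of $\mathcal V$-information [9]. The step from an unimprovable predictor to one that passes efficient tests is familiar from pseudoentropy [10] and multicalibration [11]. The branch in Proposition 3.2 is classifier guidance [12]. The probe in Proposition 3.3 is a generative classifier [13] written as a filter, as in [14]. The new statements are that these constructions preserve value without any Bayes-optimal component, and that saturation characterizes when the full value is attained.

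**Computational barriers.** Montanari and Vu [2] show, under a hardness conjecture, that nearly optimal efficient drifts can sample incorrectly. Gupta et al. [15] derive hardness of posterior sampling from one-way functions. Finzi et al. [16] show that time-bounded information depends on factorization order. These results concern sampling or likelihood. Theorem 4.1 concerns the value of a context at essentially equal decoder size, and it applies when posterior sampling is easy. Its construction follows the pattern of dispersing a ciphertext while sharing its key [17]. It uses the GGM tree [18] and the interval keys of delegatable pseudorandom functions [19].

## 3 Flow Matching with Bounded Decoders

### 3.1 Efficient probes define the information to be kept

A problem is a sequence of pairs $(X,C)$ indexed by $n$, where $X\in\mathbb R^d$, $\|X\|\le\rho$, and $C$ is a bit string. Let

$$Y_\gamma=\gamma X+B_\gamma,\qquad 0\le\gamma\le\Gamma,$$

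for an independent Brownian motion $B$. The numbers $d,\rho,\Gamma\ge1$ and the lengths of $C$ and $Z$ are polynomially bounded. With $\gamma=t^2/(1-t)^2$, the state $Y_\gamma$ is a rescaling of the affine path $tX+(1-t)X_0$ with standard Gaussian source.

A *decoder* $D(y,\gamma,z)$ takes values in the ball of radius $\rho$. The risk of any predictor is

$$\mathcal R(D)=\frac12\int_0^\Gamma\mathbb E\|D(Y_\gamma,\gamma,Z)-X\|^2\,d\gamma .$$

This is the risk of [1] with weight $t/(1-t)^3$, stopped at $\Gamma$. Let $\mathcal R_Z(s)$ and $\mathcal R_C(s)$ be the least risks of decoders of size at most $s$ that read $Z$ and $C$. Without a size bound, I-MMSE [6] gives

$$\mathcal R_Z(\infty)-\mathcal R_C(\infty)=I(X;Y_\Gamma\mid Z)-I(X;Y_\Gamma\mid C)=I(Y_\Gamma;C\mid Z).\tag{4}$$

A *feature* is a function $V$ of $C$ with values in $[k]$, where $k$ is polynomially bounded. A *probe* outputs a distribution $p(\cdot\mid y,z)$ on $[k]$ and has cross-entropy

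$$H_\gamma(p)=-\mathbb E\log p(V\mid Y_\gamma,Z).$$

Write $H_\gamma[s]$ for its minimum over probes of size at most $s$. Since $Y_0=0$, the usable information is

$$\mathcal I(s,s')=H_0[s]-H_\Gamma[s'].$$

**Definition 3.1.** Each of the following properties is read with the same quantifiers: for every inverse polynomial $\varepsilon$ there is a polynomial $s$ such that the inequality holds for every polynomially bounded $s'$ and all large $n$.

- $Z$ is *flow-optimal* for $C$ if $\mathcal R_Z(s'+s)\le\mathcal R_C(s')+\varepsilon$.
- $Z$ is *probe-sufficient* for $V$ if $\mathcal I(s,s')\le\varepsilon$.
- $V$ *saturates* given $Z$ if $H_\gamma[s]\le H_\gamma[s']+\varepsilon$ for all $\gamma\in[0,\Gamma]$.

The overhead in flow-optimality is additive. By telescoping, the average of $\mathcal R_Z(s')-\mathcal R_C(s')$ over budgets $s'\le S$ is then at most $\varepsilon+2\rho^2\Gamma s/S$. At a typical large budget, retaining more of the context gains almost nothing.

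A feature saturates if its noisy posterior is efficiently computable, but the condition is weaker than that. It is preserved when $(X,Z,V)$ is replaced by a computationally indistinguishable triple. It is also preserved when an independent block is appended to $X$, however hard that block is to denoise.

### 3.2 Probes and decoder branches convert into each other

A *branch* is a deterministic vector field $g_v(y,\gamma,z)$. Adding it to a decoder, with $v=V$, yields

$$\operatorname{Gain}(D,g)=\mathcal R(D)-\mathcal R(D+g)=\int_0^\Gamma\mathbb E\Big[\langle X-D,g_V\rangle-\tfrac12\|g_V\|^2\Big]d\gamma.\tag{5}$$

Projecting $D+g$ onto the ball can only lower its risk further.

Fix a grid $\gamma_j=jh$ with $h=\Gamma/J$, and deterministic probes $p_0,\dots,p_J$ whose entries are at least $a\in(0,1/2]$. Put $b=\sqrt{2\log(1/a)}$. For $\gamma\in[\gamma_j,\gamma_{j+1})$, let $u=\gamma_{j+1}-\gamma$ and $\xi\sim\mathcal N(0,I_d)$. Define

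$$\varphi_\gamma(v\mid y,z)=\mathbb E_\xi\,p_{j+1}(v\mid y+\sqrt u\,\xi,z),\qquad g_v=\nabla_y\log\varphi_\gamma(v\mid y,z).\tag{6}$$

A decoder $D$ supplies two further probes,

$$\varphi^\pm_\gamma(v)=\varphi_\gamma(v)\Big(1\pm\frac{\sqrt u}{2\rho b}\langle D,g_v\rangle\Big).\tag{7}$$

**Proposition 3.2 (From probes to a branch).** Let $0\le\kappa\le\rho^2h/2$. Suppose that $H_\gamma(\psi)\ge H_{\gamma_j}(p_j)-\kappa$ whenever $\gamma\le\gamma_j$, $\gamma<\Gamma$ and $\psi\in\{\varphi_\gamma,\varphi_\gamma^+,\varphi_\gamma^-\}$. Then

$$\int_0^\Gamma\big|\mathbb E\langle D,g_V\rangle\big|\,d\gamma\le7b\rho^3\Gamma\sqrt h,\tag{8}$$

$$\operatorname{Gain}(D,g)\ge H_0(p_0)-H_\Gamma(p_J)-J\kappa-7b\rho^3\Gamma\sqrt h.\tag{9}$$

This is a nonasymptotic alternative for any trained decoder. Either the feature improves the decoder as in (9), or an explicit probe, built with at most one call to the decoder, improves on the given probes.

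**Proposition 3.3 (From a branch to a probe).** Let $0\le\alpha\le\beta\le\Gamma$ and $0<\delta\le1$. Let $q$ be a probe, $D^\circ$ a decoder, and $g$ a branch with $\|g_v\|\le\Lambda$, where $\Lambda\ge1$. There are a decoder $D$ and a probe $q'$ such that, with all time integrals restricted to $[\alpha,\beta]$,

$$\mathcal R(D)\le\mathcal R(D^\circ),\qquad H_\alpha(q)-H_\beta(q')\ge\operatorname{Gain}(D,g)-\delta.$$

Both have size polynomial in $n,\Lambda,1/\delta$ and the sizes of $q,D^\circ,g$.

### 3.3 The representation term survives exactly when probes saturate

**Theorem 3.4 (Computational I-MMSE criterion).** For any problem, encoder and feature, the following are equivalent.

1. $V$ saturates given $Z$.
2. For every inverse polynomial $\varepsilon$ there are a polynomial $s$ and an efficient branch $g$ with the following property. For every polynomial $s'\ge s$ and all large $n$, every decoder $D$ of size at most $s'$ satisfies
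$$\boxed{\ \big|\mathcal R(D)-\mathcal R(D+g)-\mathcal I(s,s')\big|\le\varepsilon.\ }$$
3. For every inverse polynomial $\varepsilon$ there are a polynomial $s$, an efficient branch $g$ and an efficient decoder $D^\circ$ with the following property. For every polynomial $s'\ge s$ and all large $n$, every decoder $D$ of size at most $s'$ with $\mathcal R(D)\le\mathcal R(D^\circ)+\varepsilon$ satisfies $\operatorname{Gain}(D,g)\ge\mathcal I(s,s')-\varepsilon$.

Statement 2 is the efficient counterpart of the orthogonal decomposition in [1]: the same representation term can be removed from the risk of every decoder. Statement 3 shows that saturation stays necessary when only good decoders are considered.

**Proof idea.** For the zero decoder, Itô's formula makes the gain of (6) telescope to the change in cross-entropy. Any other decoder contributes the cross term $\mathbb E\langle D,g_V\rangle$. If that term were large, (7) would improve a saturated probe. Conversely, a branch turns a probe at one noise level into a better probe at a later level. If the branch already earns all the usable information, any improvement at an intermediate level would propagate to a contradiction at $\Gamma$. Appendices B–D give the proofs.

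**Corollary 3.5 (Zero-set equivalence without realizability).** If $V$ saturates given $Z$, then

$$\boxed{\ Z\text{ is flow-optimal for }(Z,V)\iff Z\text{ is probe-sufficient for }V.\ }$$

In that case, for every inverse polynomial $\varepsilon$ there is an efficient randomized rule $\widehat V(Z)$ such that, for every efficient loss $\ell$ with values in $[0,1]$ and all large $n$,

$$\mathbb E\,\ell(Y_\Gamma,Z,\widehat V)\le\mathbb E\,\ell(Y_\Gamma,Z,V)+\varepsilon.\tag{10}$$

If $Z$ and $V$ are efficiently computable from $C$, flow-optimality for $C$ implies flow-optimality for $(Z,V)$. A flow-optimal efficient encoder therefore supports every efficient decision rule that saturates, whether or not its decoder can generate the data.

## 4 Collapse under a Lossless Code

### 4.1 Construction

Assume that one-way functions exist, and let $\lambda=\lceil n^{1/4}\rceil$. Take pseudorandom generators $(\mathsf G_0,\mathsf G_1):\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ and $\mathsf G':\{0,1\}^\lambda\to\{0,1\}^n$. A key $K$ labels a binary tree by $K_\varnothing=K$ and $K_{wi}=\mathsf G_i(K_w)$.

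Let $\zeta\in(1/(2n),1/n]$ be a power of two. Appendix A specifies a hash family $h_\sigma$ with $\lambda$-bit outputs. It also specifies an error-correcting map $c$ into $\{\pm1\}^d$, with $d=n+O(\sqrt n\log n)$. A message $M\in\{0,1\}^n$ is encoded as follows.

| Step | Operation |
|---|---|
| 1 | Draw $e\sim\mathcal N(0,I_d)$. Reset it to $0$ if some coordinate has magnitude at least $n/2$. |
| 2 | Draw a seed $\sigma$ and set $K=h_\sigma(\lfloor e/\zeta\rfloor)$. |
| 3 | Draw $T\in\{0,1\}^\lambda$ uniformly. Set $L_i=K_{T_1\cdots T_{i-1}0}$ if $T_i=1$, and draw $L_i$ uniformly otherwise. |
| 4 | Form $U=(\sigma,T,L_1,\dots,L_\lambda,\mathsf G'(K_T)\oplus M)$. |
| 5 | Output $\operatorname{Enc}(M)=c(U)+\zeta e$. |

Decoding needs no secret. The signs of the output give $U$, its leading digits give $\lfloor e/\zeta\rfloor$ and hence $K$, and these give $M$. Call this polynomial-time map $\operatorname{Dec}$.

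### 4.2 Results

A *linear corruption* is $Y=AX+N$, with independent $N\sim\mathcal N(0,\Psi)$. The matrices $A$ and $\Psi\succeq0$ have dyadic entries and a description length bounded by a fixed polynomial. Both may be singular. This includes affine paths, modality-specific schedules, masks and blurs.

**Theorem 4.1 (Context-free simulation).** Assume that one-way functions exist. Let $(M,C)$ have any joint law, let $X=\operatorname{Enc}(M)$ use fresh coins, and let $Y$ be any linear corruption of $X$. For every efficient predictor $D(Y,C)$ there is a predictor $D^\varnothing(Y)$ such that

$$\boxed{\ \sup_{\|\omega\|=1}\Big|\mathbb E\langle\omega,X-D^\varnothing(Y)\rangle^2-\mathbb E\langle\omega,X-D(Y,C)\rangle^2\Big|\ \text{ is negligible},\ }$$

uniformly over the corruption. The predictor $D^\varnothing$ uses $(A,\Psi)$, one independent copy $(M',C')$ of $(M,C)$, and one call to $D$. Its remaining work is bounded by a polynomial that does not depend on $D$.

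Summing over directions extends the conclusion to every quadratic loss with polynomially bounded weights.

**Proof idea.** A corruption either leaves the key statistically hidden or allows $U$ to be decoded. In the first case the message is encrypted, so a fresh context works as well as the true one. In the second case the key may be partly exposed, and the true context could in principle help a search for it. However, $L_1,\dots,L_\lambda$ determine all leaves before $T$. Without knowing $K$, the simulator can therefore replace $T$ by $T-1$ and encrypt a message of its own. The resulting instance has the same noise and almost exactly the right law, and its context is known. Appendix E gives the proof.

**Corollary 4.2 (The constant encoder is optimal).** Assume that one-way functions exist. For every law of $(M,C)$, the target $X=\operatorname{Enc}(M)$ satisfies (3). If $C=M$ is uniform and $\Gamma=n^8$, then in addition:

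- $C=\operatorname{Dec}(X)$, and $\operatorname{Enc}(C)$ samples $P(X\mid C)$;
- $\operatorname{Dec}(Y_\Gamma/\Gamma)=C$ with probability $1-O(1/n)$;
- $I(Y_\Gamma;C)\ge(n-O(1))\log2$.

The two objectives compared in [1] thus separate. With efficient generators, the best conditional KL is zero for the identity encoder and at least $n\log2$ for the constant encoder. Flow Matching finds the constant encoder optimal. That encoder is not probe-sufficient even for one bit of $C$, so saturation cannot be removed from Corollary 3.5.

**Corollary 4.3 (Joint attention gains nothing).** Encode several messages of any joint law with independent coins. Apply a separate linear corruption, with independent noise, to each modality. On any modality hidden from the encoder, the squared error of an efficient joint decoder is matched, up to a negligible term, by a one-call simulator that sees only that modality's noisy stream.

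Call a problem *samplable* if $\Gamma$ is an integer polynomial and a polynomial-time algorithm draws $(X,C)$, with error at most $2^{-n}$ in $X$ and failure probability at most $2^{-n}$.

**Theorem 4.4 (Equivalence with one-way functions).** One-way functions exist if and only if some samplable problem has a flow-optimal encoder with $I(Y_\Gamma;C\mid Z)\ge1/\operatorname{poly}(n)$ for all large $n$.

## 5 Limitations

The results concern population risks of nonuniform circuits. They do not show that gradient descent finds the probes or branches, and the polynomials are not optimized. Section 3 uses likelihood weighting, features with polynomially many values, and the slightly noisy endpoint $Y_\Gamma$.

Saturation is necessary and sufficient for the decoder-independent identity of Theorem 3.4. For Corollary 3.5 it is only proved sufficient, since a feature that does not saturate may still help particular decoders.

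The code of Section 4 is artificial and is not evidence of collapse on natural data. Its context depends on the message and not on the coins of the code, so it does not cover a context containing raw coordinates of the predicted stream. A tokenizer or perceptual loss that computes $\operatorname{Dec}$ would also avoid it.

## 6 Conclusion

For bounded decoders, a feature earns its usable information through a single branch exactly when noisy classification of that feature saturates. For such features, generative training can certify a representation without producing a good generator. If one-way functions exist, no guarantee covers all features: a lossless change of coordinates can make every context worthless to the loss while leaving it readable from the data.

## A Notation, Assumptions, and Standard Facts

1. **Models.** Efficient means computed by a nonuniform family of polynomial-size randomized Boolean circuits with polynomially bounded outputs. Expectations include the coins. The zero decoder has size zero. Negligible means $n^{-\omega(1)}$, and $n$ is taken large. Since a worst case can be hardwired for each $n$, a bound that holds for every efficient family is uniform over circuits of a given polynomial size.

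2. **Numerics.** Circuits read finitely many fixed-point digits of real inputs. Probe entries are floored at $2^{-n}$. Arithmetic and Gaussian sampling use enough polynomially many digits to make their effect exponentially small, and these errors are suppressed. Discontinuity of a subroutine is harmless, because its real arguments are fixed, uniform or Gaussian-smoothed, and a sufficiently small perturbation rarely changes the digits it reads.

3. **Resampling.** Given $Y_\beta$, the path $(Y_\gamma)_{\gamma\le\beta}$ is a Brownian bridge independent of $(X,C)$. A model at level $\beta$ can therefore sample earlier states with the correct joint law. In particular, a probe at level $\gamma\le\beta$ gives a probe at level $\beta$ with the same cross-entropy.

4. **Cryptography.** One-way functions are secure against efficient circuits at all large lengths. They imply pseudorandom generators of any polynomial stretch [20]. If they do not exist, then [21] gives the following. For every polynomial-time map $f_n$ of uniform coins $R$ and every inverse polynomial $\delta$, some efficient $\mathcal A$ makes $(\mathcal A(f_n(R)),f_n(R))$ and $(R,f_n(R))$ $\delta$-close in total variation for infinitely many $n$.

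5. **Hashing.** Read the input as a polynomial $P$ of degree at most $n$ over $\mathbb F_{2^{4\lambda}}$. For a uniform pair $\sigma=(\sigma_1,\sigma_2)$ of field elements, $h_\sigma$ outputs the first $\lambda$ bits of $\sigma_2P(\sigma_1)$. Distinct inputs collide with probability at most $2^{-\lambda}+n2^{-4\lambda}\le2^{-\lambda}+2^{-3\lambda}$. By the leftover hash lemma [20], on a source of collision probability at most $2^{1-3\lambda}$, the seed and hash are jointly within $\frac12\sqrt{3\cdot2^{-2\lambda}}\le2^{-\lambda}$ of uniform.

6. **Coding.** Pad $U$ with uniform bits to $N_0$ symbols of $\lceil\log_2n\rceil$ bits each. Let $c(U)$ be the bits, written as signs, of its Reed–Solomon encoding of length $N_0+128\lambda^2$. Then $d=n+O(\sqrt n\log n)$, and any $64\lambda^2$ bit errors can be corrected in polynomial time. For uniform $U$, any $N_0$ symbols are independent and uniform, so the signs are $2\lambda$-wise independent.

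## B Proof of the Probe-to-Branch Conversion

**The probes are valid.** Gaussian differentiation shows that $\sqrt u\,g_v$ is the mean of $\xi$ under the law with density $p_{j+1}(v\mid y+\sqrt u\xi,z)/\varphi_\gamma(v)$ relative to $\mathcal N(0,I_d)$. This density is at most $1/a$. Relative entropy to the standard Gaussian is at least half the squared norm of the mean, so

$$\|g_v\|\le b/\sqrt u.\tag{11}$$

Put $\eta=\sqrt u/(2\rho b)$. Then $|\eta\langle D,g_v\rangle|\le1/2$. Also $\sum_v\varphi_\gamma(v)g_v=\nabla_y1=0$. Hence (7) defines probability vectors with entries at least $a/2$.

**The zero decoder.** On each cell, $\partial_\gamma\varphi+\frac12\Delta\varphi=0$. Itô's formula gives

$$d\log\varphi_\gamma(V\mid Y_\gamma,Z)=\big(\langle X,g_V\rangle-\tfrac12\|g_V\|^2\big)d\gamma+\langle g_V,dB_\gamma\rangle .$$

By (11), the stochastic integral has mean zero up to any time before $\gamma_{j+1}$.

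Under Wiener measure, $\varphi_\gamma(v\mid Y_\gamma,z)$ is a bounded martingale that converges to $p_{j+1}(v\mid Y_{\gamma_{j+1}},z)$. Given $(X,C)$, the law of $Y$ is equivalent to Wiener measure, so the same convergence holds almost surely. The logarithms are bounded, and the drift is at most $\rho^2/2$. Bounded and monotone convergence therefore give

$$H_\gamma(\varphi_\gamma)-H_{\gamma_{j+1}}(p_{j+1})=\int_\gamma^{\gamma_{j+1}}\mathbb E\big[\langle X,g_V\rangle-\tfrac12\|g_V\|^2\big]\le\frac{\rho^2u}2.\tag{12}$$

Summing at the left endpoints,

$$\operatorname{Gain}(0,g)=\sum_{j<J}\big[H_{\gamma_j}(\varphi_{\gamma_j})-H_{\gamma_{j+1}}(p_{j+1})\big]\ge H_0(p_0)-H_\Gamma(p_J)-J\kappa.\tag{13}$$

The hypothesis also makes each summand at least $-\kappa$. Thus $\operatorname{Gain}(0,g)\ge-\rho^2\Gamma/2$. Since $\langle X,g_V\rangle\le\rho^2+\|g_V\|^2/4$, it follows that

$$\int_0^\Gamma\mathbb E\|g_V\|^2\,d\gamma\le6\rho^2\Gamma.\tag{14}$$

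**The cross term.** Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, followed by (12) and the hypothesis:

$$\pm\eta\,\mathbb E\langle D,g_V\rangle-\eta^2\rho^2\,\mathbb E\|g_V\|^2\le H_\gamma(\varphi_\gamma)-H_\gamma(\varphi_\gamma^\pm)\le\frac{\rho^2u}2+\kappa\le\rho^2h .$$

Since $b\ge1$,

$$|\mathbb E\langle D,g_V\rangle|\le\frac{2b\rho^3h}{\sqrt u}+\frac{\rho\sqrt h}2\,\mathbb E\|g_V\|^2 .$$

The first term integrates to $4b\rho^3\Gamma\sqrt h$. By (14), the second integrates to at most $3\rho^3\Gamma\sqrt h$. This proves (8). Combining it with (5) and (13) proves (9). ∎

## C Proof of the Branch-to-Probe Conversion

The integrand in (5) is at most $2\rho^2$. If $\beta-\alpha\le\delta/(2\rho^2)$, it suffices to take $D=D^\circ$ and to apply $q$ after resampling. Otherwise choose $J$ so that

$$h=\frac{\beta-\alpha}J\le\frac{\delta}{16\rho^2\Lambda^2\Gamma}.$$

**A joint recursion.** Fix $\tau\ge0$, and let $\Pi$ be projection onto the ball of radius $\rho$. For $\theta\in[0,h)$ put $\gamma_j=\alpha+\theta+jh$, where $0\le j<J$. Write $g_{j,v}$ and $D_j^\circ$ for evaluations at $(Y_{\gamma_j},\gamma_j,Z)$. Starting from $\pi_0=q(\cdot\mid Y_\alpha,Z)$, define

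$$\bar g_j=\sum_v\pi_j(v)g_{j,v},\qquad D_j=\Pi(D_j^\circ+\tau\bar g_j),$$

and, for $j\le J-2$,

$$\pi_{j+1}(v)=\frac{\pi_j(v)}{N_j}\exp\Big(\langle g_{j,v},Y_{\gamma_{j+1}}-Y_{\gamma_j}-hD_j\rangle-\tfrac h2\|g_{j,v}\|^2\Big),$$

where $N_j$ normalizes.

Every $\gamma\in[\alpha,\beta)$ equals $\gamma_j$ for exactly one pair $(\theta,j)$. The decoder $D^\tau$ resamples the earlier states, runs the recursion and outputs $D_j$. The probe $q'$ draws $\theta$ uniformly, resamples the path from $Y_\beta$ and outputs $\pi_{J-1}$.

**Progress of the probe.** Since $Y_{\gamma_{j+1}}-Y_{\gamma_j}$ is $hX$ plus an independent centered Gaussian,

$$\mathbb E\log\frac{\pi_{j+1}(V)}{\pi_j(V)}=h\,\mathbb E\big[\langle g_{j,V},X-D_j\rangle-\tfrac12\|g_{j,V}\|^2\big]-\mathbb E\log N_j .$$

Use $\log N_j\le N_j-1$, integrate out the Gaussian, and apply $e^x\le1+x+x^2$ for $|x|\le1$:

$$\mathbb E\log N_j\le\mathbb E\sum_v\pi_j(v)\big(e^{h\langle g_{j,v},X-D_j\rangle}-1\big)\le h\,\mathbb E\langle\bar g_j,X-D_j\rangle+4\rho^2\Lambda^2h^2 .$$

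Define $F(\tau)=h\sum_{j<J}\mathbb E\langle\bar g_j,X-D_j\rangle$, where the expectation includes uniform $\theta$. Sum the preceding bounds over $j\le J-2$ and average over $\theta$. Restoring the term $j=J-1$ costs at most $(2\rho^2+2\rho\Lambda)h$. The total error is at most $8\rho^2\Lambda^2\Gamma h\le\delta/2$, so

$$H_\alpha(q)-H_\beta(q')\ge\operatorname{Gain}(D^\tau,g)-F(\tau)-\delta/2.\tag{15}$$

**Choice of $\tau$.** Because $X$ lies in the ball, the projection inequality gives

$$\tau\langle\bar g_j,X-D_j\rangle\le\langle D_j-D_j^\circ,X-D_j\rangle\le\tfrac12\|X-D_j^\circ\|^2-\tfrac12\|X-D_j\|^2 .$$

Hence

$$\tau F(\tau)\le\mathcal R(D^\circ)-\mathcal R(D^\tau)\le2\rho^2\Gamma.\tag{16}$$

If $F(0)\le\delta/2$, take $\tau=0$, so that $D^\tau=D^\circ$.

Otherwise, note that the arguments of $g$, $q$ and $D^\circ$ do not depend on $\tau$. The recursion is therefore pathwise continuous in $\tau$, and $F$ is continuous by bounded convergence. By (16), some $\tau\le4\rho^2\Gamma/\delta$ has $F(\tau)=\delta/2$. For this value, (16) gives $\mathcal R(D^\tau)\le\mathcal R(D^\circ)$.

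In both cases (15) gives the required probe. The recursion makes one call to $q$, at most $J$ calls to $D^\circ$ and at most $Jk$ calls to $g$, which proves the size bound. ∎

## D Proof of the Criterion and the Zero-Set Equivalence

### D.1 Proof of Theorem 3.4

**1 implies 2.** Fix $\varepsilon\le1$. Set $\kappa=\min\{\varepsilon/(20J),\rho^2h/2\}$ and $a=\kappa/(8k)$. Since $b^2$ grows logarithmically, a polynomial $J$ makes $7b\rho^3\Gamma\sqrt h\le\varepsilon/20$.

Let $s$ witness saturation at accuracy $\kappa/4$. At each $\gamma_j$ take a best probe $p$ of size $s$, fix its best coins, and set $p_j=(1-ka)p+a$. This costs at most $2ka=\kappa/4$. Thus no efficient probe improves on $p_j$ by more than $\kappa/2$ for large $n$. By resampling, the same holds for efficient probes at levels $\gamma\le\gamma_j$.

Now let $D$ be efficient. The probes (7) satisfy

$$\varphi_\gamma^\pm(v)=\mathbb E_\xi\Big[p_{j+1}(v\mid y+\sqrt u\xi,z)\Big(1\pm\frac{\langle D,\xi\rangle}{2\rho b}\Big)\Big].$$

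Estimate these probes, or $\varphi_\gamma$, with $m$ samples. Project the estimate onto the probability vectors with entries at least $a/2$. The cross-entropy changes by at most $(2/a)\sqrt{2k/m}$, which is below $\kappa/2$ for a polynomial $m$. The hypothesis of Proposition 3.2 therefore holds for every efficient $D$.

Next make $g$ efficient. Set it to zero when $u<u_0=\varepsilon/(40\rho^2J)$. This lowers any gain by at most $\varepsilon/20$ and preserves (8). For $u\ge u_0$, replace both expectations in

$$g_v=\frac{\mathbb E_\xi[\xi\,p_{j+1}(v\mid y+\sqrt u\xi,z)]}{\sqrt u\;\mathbb E_\xi\,p_{j+1}(v\mid y+\sqrt u\xi,z)}$$

by averages of $m$ samples, and clip to the bound (11). The expected error is at most $2\sqrt d/(a^2\sqrt{mu_0})$. Fix samples whose error, averaged over $\gamma$ and the data, obeys this bound. The choice does not involve $D$.

The integrand of (5) is $(2\rho+b/\sqrt{u_0})$-Lipschitz in the branch on this range. A polynomial $m$ therefore changes every gain by at most $\varepsilon/20$. Call the resulting efficient branch $\hat g$.

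Saturation gives $H_0(p_0)-H_\Gamma(p_J)\ge\mathcal I(s,s')-\kappa$. Hence (9) and (8) give, for all efficient $D$ and $D'$,

$$\operatorname{Gain}(D,\hat g)\ge\mathcal I(s,s')-\varepsilon/4,\qquad|\operatorname{Gain}(D,\hat g)-\operatorname{Gain}(D',\hat g)|\le\varepsilon/5.\tag{17}$$

For the upper bound, apply Proposition 3.3 on $[0,\Gamma]$ to $\hat g$, the zero decoder and a best size-$s$ probe at level $0$, with $\delta=\varepsilon/4$. It yields efficient $D'$ and $q'$ with

$$\operatorname{Gain}(D',\hat g)\le H_0[s]-H_\Gamma(q')+\varepsilon/4 .$$

By saturation, $H_\Gamma(q')\ge H_\Gamma[s]-\kappa\ge H_\Gamma[s']-\kappa$. Together with (17), this proves statement 2.

**2 implies 3.** Take any efficient $D^\circ$.

**3 implies 1.** Fix $\varepsilon$, and take $s,g,D^\circ$ from statement 3. For any $\gamma$, apply Proposition 3.3 on $[0,\gamma]$ with $\delta=\varepsilon$, starting from a best size-$s$ probe at level $0$. The resulting probe $p_\gamma$ has size bounded by a polynomial that depends only on $\varepsilon,s,g,D^\circ$.

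Let $q$ be any efficient competitor at level $\gamma$. Apply the proposition on $[\gamma,\Gamma]$ starting from $q$, and call the resulting probe $q'$. Join the two decoders at $\gamma$. This gives an efficient $D$ with $\mathcal R(D)\le\mathcal R(D^\circ)$ and

$$H_0[s]-H_\gamma(p_\gamma)+H_\gamma(q)-H_\Gamma(q')\ge\operatorname{Gain}(D,g)-2\varepsilon .$$

Apply statement 3 with $s'$ exceeding the sizes of $D$ and $q'$. It gives $\operatorname{Gain}(D,g)\ge H_0[s]-H_\Gamma(q')-\varepsilon$. Therefore $H_\gamma(p_\gamma)\le H_\gamma(q)+3\varepsilon$, uniformly in $\gamma$. ∎

### D.2 Proof of Corollary 3.5

Suppose $Z$ is flow-optimal for $(Z,V)$. Fix $\varepsilon$, and take $s$ and $g$ from statement 2 of Theorem 3.4. Add $g$ to a best decoder, project onto the ball, and then use flow-optimality to remove $V$. For a fixed polynomial $r$, this gives

$$\mathcal R_Z(S+r)\le\mathcal R_Z(S)-\mathcal I(s,s')+2\varepsilon\qquad(S\le s').$$

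Let $N=\lceil2\rho^2\Gamma/\varepsilon\rceil$, take any polynomial $s'\ge\max\{s,Nr\}$, and iterate $N$ times from $S=0$. Risks lie in $[0,2\rho^2\Gamma]$, so $\mathcal I(s,s')\le3\varepsilon$. Monotonicity in $s'$ covers smaller sizes. Thus $Z$ is probe-sufficient.

Now suppose $Z$ is probe-sufficient, with $s$ a witness at accuracy $2\varepsilon^2$. Draw $\widehat V$ from a best size-$s$ probe $p(\cdot\mid Z)$ at level $0$. If the loss of $\widehat V$ exceeds that of $V$ by $\Delta>0$, consider the efficient probe $q(v)\propto p(v)e^{-4\Delta\ell(Y_\Gamma,Z,v)}$. Hoeffding's lemma gives

$$H_0(p)-H_\Gamma(q)\ge4\Delta^2-(4\Delta)^2/8=2\Delta^2 .$$

Hence $\Delta\le\varepsilon$, which proves (10).

Finally, replace $V$ by $\widehat V$ in any efficient decoder $D$ that reads $(Z,V)$. Only the term $\|D\|^2-2\langle D,X\rangle$ of the loss is affected. Times within $\varepsilon/(4\rho^2)$ of $\Gamma$ change the risk by at most $\varepsilon/2$. At other times, $X$ can be replaced inside the expectation by $(Y_\Gamma-Y_\gamma)/(\Gamma-\gamma)$.

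After drawing $\gamma$ uniformly and resampling $Y_\gamma$, this term is an efficient randomized function of $(Y_\Gamma,Z,v)$. Clipping it at a polynomial level independent of $D$ has negligible effect. Rescale it to $[0,1]$ and apply (10) at a correspondingly smaller accuracy. The risk increases by at most $\varepsilon$ in total, and the overhead does not depend on $D$. Thus $Z$ is flow-optimal for $(Z,V)$. ∎

## E Proof of Context-Free Simulation

The reset in Step 1 has probability $e^{-\Omega(n^2)}$, and all losses have polynomially bounded second moments. At negligible cost, $e$ may therefore be treated as Gaussian.

**Lemma E.1 (Hidden key).** Let $(e,O)$ be jointly Gaussian and independent of $(M,C)$ and of the other coins of $\operatorname{Enc}$. If $\operatorname{tr}\operatorname{Cov}(e\mid O)\ge6\lambda$, then $U$ is computationally indistinguishable from an independent uniform string, given $(O,M,C)$.

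*Proof.* Let $\mu_i\in[0,1]$ be the eigenvalues of the conditional covariance, and let $e,e'$ be conditionally independent copies. If $\lfloor e/\zeta\rfloor=\lfloor e'/\zeta\rfloor$, then $\|e-e'\|^2\le d\zeta^2\le1$. Since $1+\mu\ge2^\mu$ on $[0,1]$, the conditional collision probability is at most

$$\exp(1/4)\,\mathbb E\exp(-\|e-e'\|^2/4)=\exp(1/4)\prod_i(1+\mu_i)^{-1/2}\le2^{1-3\lambda}.$$

By the hashing bound, $K$ can be replaced by a uniform key independent of $(O,\sigma,M,C,T)$.

Fix these variables and walk down the path to $T$. At each level, the current key is uniform and is used only through its two children. Pseudorandomness allows the children to be replaced by independent uniform strings. After $\lambda$ steps, $L_1,\dots,L_\lambda$ and $K_T$ are independent and uniform. One more step replaces $\mathsf G'(K_T)$ by a uniform string. Since $\sigma$, $T$ and the padding are uniform, $U$ is now uniform and independent of $(O,M,C)$. ∎

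*Proof of Theorem 4.1.* Write $Y=Ac+W$, where $c=c(U)$ and $W=\zeta Ae+N$. With $+$ denoting the pseudoinverse, define

$$\Theta=\zeta^2A^\top(\zeta^2AA^\top+\Psi)^+,\qquad\Sigma=I-\Theta A .$$

Gaussian conditioning gives $\Sigma=\operatorname{Cov}(e\mid W)$, so $0\preceq\Sigma\preceq I$. It also gives

$$\Theta Y=c-\Sigma c+\zeta\,\mathbb E[e\mid W].\tag{18}$$

The simulator computes $\Theta$ and $\Sigma$ by exact rational linear algebra and branches on $\operatorname{tr}\Sigma$.

**Case 1: $\operatorname{tr}\Sigma>7\lambda$.** Output $D(Y,C')$.

Fix a unit vector $\omega$ and put $O=(W,\langle\omega,e\rangle)$. Conditioning on $\langle\omega,e\rangle$ lowers the trace by $\omega^\top\Sigma^2\omega/\omega^\top\Sigma\omega\le1$, or by zero if the denominator vanishes. So Lemma E.1 applies.

The loss equals

$$\big(\langle\omega,c\rangle+\zeta\langle\omega,e\rangle-\langle\omega,D(Ac+W,C)\rangle\big)^2 .$$

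Since $Ac$ is dyadic, the digits read by $D$ are determined by $U$ and polynomially many digits of $W$. The loss is therefore an efficient function of $(U,O,C)$ up to negligible error. Replacing $U$ by a uniform string changes its mean negligibly, and the same is true with $C'$ in place of $C$. After the replacement, both contexts are independent of $(U,O)$ and have the same law. The two means are then equal.

**Case 2: $\operatorname{tr}\Sigma\le7\lambda$.** The simulator first recovers $U$.

Write $\Sigma=\sum_i\mu_if_if_i^\top$ with orthonormal $f_i$. If $U$ is uniform, the signs of $c$ are $2\lambda$-wise independent. Minkowski's and Khintchine's inequalities then give

$$\big\|c^\top\Sigma c\big\|_{L^\lambda}\le\sum_i\mu_i\big\|\langle f_i,c\rangle\big\|_{L^{2\lambda}}^2\le2\lambda\operatorname{tr}\Sigma\le14\lambda^2 .$$

So $c^\top\Sigma c>28\lambda^2$ with probability at most $2^{-\lambda}$. This event is efficiently testable. By Lemma E.1 with constant $O$, it also has negligible probability for the true $U$.

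Moreover, $\|\Sigma c\|^2\le c^\top\Sigma c$, and $\zeta\|\mathbb E[e\mid W]\|\le1$ except with negligible probability. Compute $\Theta Y$ to Euclidean accuracy $1$. By (18), the result has squared distance at most $(\sqrt{28}\lambda+2)^2\le64\lambda^2$ from $c$. Each wrong sign contributes at least $1$ to this distance. Reed–Solomon decoding therefore returns $U$ except with negligible probability. If decoding fails or $T=0$, output zero.

The simulator next builds a new instance. Read $T$ as a binary integer, and let $j$ be the position of its last $1$. Then

$$T'=T-1=T_1\cdots T_{j-1}\,0\,1\cdots1 .$$

The string $L_j$ is the key of the node $T_1\cdots T_{j-1}0$. Define new strings as follows.

- For $i<j$, keep $L_i'=L_i$.
- Draw $L_j'$ uniformly.
- For $i>j$, compute $L_i'=K_{T_1'\cdots T_{i-1}'0}$ from $L_j$.

The leaf key $K_{T'}$ is also computable from $L_j$. Keeping the padding, set

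$$U'=(\sigma,T',L_1',\dots,L_\lambda',\mathsf G'(K_{T'})\oplus M'),\qquad c'=c(U'),$$

and output

$$D^\varnothing(Y)=D\big(Y+A(c'-c),\,C'\big)-(c'-c).$$

Let $X'=c'+\zeta e$. Then $Y+A(c'-c)=AX'+N$, and

$$X-D^\varnothing(Y)=X'-D(AX'+N,C').$$

The vector $X'$ is the encoding of $M'$ with jitter $e$, seed $\sigma$, index $T'$ and independent uniform fillers. The index $T'$ is independent of $(e,\sigma,N,M',C')$ and is within $2^{-\lambda}$ of uniform. Hence the law of $(X',N,C')$ is within negligible total variation of the law of $(X,N,C)$. The same holds for the two residuals, which proves the bound in this case.

Both cases call $D$ once. The shift $A(c'-c)$ has a fixed polynomial number of digits, and all finer digits of $Y$ pass to $D$ unchanged. The overhead is therefore independent of $D$. ∎

## F Collapse, Multimodal Decoding, and One-Way Functions

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $A=\Psi=\gamma I$, rounding $\gamma$ to $10n$ fractional digits. For $\gamma\ge2^{-n}$, rounding changes the law of $(X,C,Y_\gamma)$ negligibly. Smaller times contribute negligibly to the risk. Sum over coordinates, integrate over $\gamma$, project onto the ball of radius $\rho=\frac32\sqrt d$, and hardwire the best $(M',C')$. This gives (3).

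Now let $C=M$ be uniform and $\Gamma=n^8$. The first item holds by construction. The map $\operatorname{Dec}$ depends only on $\lfloor X/\zeta^2\rfloor$. The fractional part of $X_i/\zeta^2$ is that of $e_i/\zeta$, whose density is at most $2$. Adding $\mathcal N(0,1/\Gamma)$ to $X_i$ therefore changes its cell with probability at most $2\zeta^{-2}\Gamma^{-1/2}=O(n^{-2})$. A union bound proves the second item, and Fano's inequality proves the third. ∎

*Proof of Corollary 4.3.* Apply Theorem 4.1 to the hidden modality. As context, take $Z$ together with the digits of the other noisy streams that the decoder reads. This context and the hidden message are jointly independent of the hidden modality's coins and noise. ∎

*Proof of Theorem 4.4.* If one-way functions exist, Corollary 4.2 supplies a samplable problem whose constant encoder has the required properties.

Conversely, suppose they do not exist. Take a samplable problem and any encoder with $I(Y_\Gamma;C\mid Z)\ge\varepsilon$ for all large $n$, where $\varepsilon$ is an inverse polynomial. Consider the algorithm that samples $(X,C)$, a uniform $\gamma$ and $Y_\gamma$. Let its output $O$ be $(\gamma,Y_\gamma,C)$, with reals rounded to $n$ fractional digits.

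The posterior of $X$ given $(Y_\gamma=y,C)$ is $P(X\mid C)$ tilted by $\exp(\langle y,x\rangle-\gamma\|x\|^2/2)$. Its mean is $\rho^2$-Lipschitz in $y$ and $\rho^3$-Lipschitz in $\gamma$. So the risk of $\mathbb E[X\mid O]$ exceeds $\mathcal R_C(\infty)$ by a negligible amount.

By [21], for any inverse polynomial $\delta$ and infinitely many $n$, an efficient algorithm resamples the coins given $O$ with total-variation error $\delta$. Run it $m$ times, average the resulting targets, and project onto the ball. This estimates $\mathbb E[X\mid O]$ with mean squared error $O(\rho^2(\delta+1/m))$. Suitable $\delta$ and $m$ give a polynomial $s'$ with

$$\mathcal R_C(s')\le\mathcal R_C(\infty)+\varepsilon/3$$

for infinitely many $n$. By (4), every decoder that reads only $Z$ has risk at least $\mathcal R_C(\infty)+\varepsilon$. The encoder therefore fails flow-optimality at accuracy $\varepsilon/3$. ∎
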